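\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Renormalized Pruning at Every Sparsity Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renormalized pruning keeps $K$ of the $N$ terms of a neural network and multiplies them by $N/K$. Rawson bounded its error by the spread of the terms times the number removed. We prove that the terms of any network can be ranked so that, for all $K$ at once, keeping the first $K$ gives error at most $C\frac NK(\sum_{r<\min(K,N-K)}d_r^2)^{1/2}$. Here $d_r$ are the Kolmogorov widths of the terms and $C$ is an absolute constant. We also prove that, for every decay profile of the widths, no mask and no rescaling factor does better in the worst case, up to a constant. The upper bound is a Steinitz theorem in Hilbert space that involves no dimension. It contains the recent $O(\sqrt D)$ bound for the Euclidean Steinitz constant and extends it to all ellipsoids. We work out the resulting rates for ReLU networks.
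\end{abstract}

\section{Introduction}

A trained network often has to run under several memory budgets. One-shot pruning meets all of them with a single ranking of the parameters, which is cut wherever the budget requires. Rawson \cite{rawson} proposed rescaling the parameters that survive the cut, and showed that the error then vanishes as the parameters and features concentrate. That bound grows linearly with the number of pruned parameters. This paper determines how small the error becomes when the ranking is chosen well.

The question amounts to ordering vectors that sum to zero so that all partial sums stay short, which is the Steinitz problem. For $N$ vectors in the Euclidean unit ball of $\R^D$, the bounds $D$ \cite{gs} and $O(\sqrt D+\sqrt{\log N})$ \cite{ban12} were improved in 2026 to the optimal $O(\sqrt D)$ \cite{openai}; see \cite{djj} for efficient algorithms with weaker bounds. The features of a network are functions, and they typically span a space of dimension $N$. We therefore need a bound that depends on how well they are approximated by small subspaces. Section 2 states such a bound and a matching lower bound. Section 3 evaluates it on three classes of features, and Section 4 concludes.

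\section{Method and Theoretic Results}

We use the setting of \cite{rawson}. A network is a sum $\Phi=\sum_{i=1}^N a_i\phi_i$ with real parameters $a_i$ and features $\phi_i$ in a real Hilbert space, such as $L_2$ of the data distribution. Deleting $M$ terms, $1\le M<N$, gives $\Phi_M$. Put
\[
K=N-M,\qquad m=\min(K,M),\qquad \widehat\Phi_M=\frac NK\,\Phi_M .
\]
Algorithm \ref{alg} differs from Rawson's method only in how the pruned terms are chosen. There is no retraining, no term is repeated, and all survivors get the same factor.

\begin{algorithm}[h]
\caption{Ranked Renormalized Pruning}\label{alg}
\KwIn{a trained network $\Phi=\sum_i a_i\phi_i$ and a budget $K$}
\KwOut{a network with $K$ terms}
Rank the terms as in Theorem \ref{thm:1} (done once, for all budgets)\;
Delete all terms after the $K$th\;
Multiply the remaining parameters by $N/K$\;
\end{algorithm}

We measure concentration by the affine Kolmogorov widths of the terms,
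\[
d_r=\inf_{L}\ \max_i\ \dist(a_i\phi_i,L),\qquad r=0,1,2,\dots,
\]
where $L$ runs over affine subspaces of dimension at most $r$. Thus $d_0$ is the radius of the smallest ball containing the terms, and $d_0\ge d_1\ge\cdots$. Throughout, $C$ denotes an absolute constant whose value may change.

\begin{theorem}\label{thm:1}
The terms of every network can be ordered so that, for every $1\le M<N$, deleting the last $M$ terms gives
\[
\|\Phi-\widehat\Phi_M\|\le C\,\frac NK\Big(\sum_{r=0}^{m-1}d_r^2\Big)^{1/2}.
\]
\end{theorem}

The appendix contains the proof.

Theorem 1 of \cite{rawson} assumes $0<\alpha\le a_i\le\beta$, $\|\phi_i\|\le\delta$ and $\|\phi_i-\mu_\phi\|\le\Delta_\phi$. It bounds the error by $\Gamma M$, where $\Gamma=2\beta\Delta_\phi+(\beta^2-\alpha^2)\delta/\alpha$. Under these assumptions every term is within $\beta\Delta_\phi+(\beta-\alpha)\delta/2$ of $\frac{\alpha+\beta}2\mu_\phi$, so $2d_0\le\Gamma$. Since $Nm/K\le2M$, Theorem \ref{thm:1} gives
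\[
\|\Phi-\widehat\Phi_M\|\le C\,\Gamma M/\sqrt m
\]
even when the widths do not decay. The gain reaches order $m$ when $\sum_r d_r^2=O(d_0^2)$. Rawson's bound holds for every mask, and any such gain requires choosing the mask. Indeed, $\Phi-\widehat\Phi_M$ is $M$ times the difference between the mean pruned term and the mean kept term. Its norm is at most $2d_0M$, with equality when the pruned terms all equal one vector and the kept terms all equal another.

Other earlier guarantees are as follows. A random mask has root mean square error $O(\frac NK\sqrt m\,d_0)$. Greedy forward selection \cite{ye} has the corresponding rate, and a faster one under an interior point assumption, but may select a neuron repeatedly. For one prescribed budget, vector balancing already exploits low-dimensional structure; see Banaszczyk's theorem for ellipsoids \cite{ban90} and low-rank thinning \cite{thin}. For all budgets at once, Harvey and Samadi \cite{hs} used the Steinitz problem to obtain bounds that depend on the dimension. The new point in Theorem \ref{thm:1} is that one ordering serves every budget with no loss in the dimension and no logarithm. The next theorem shows that the bound is optimal even for a single budget.

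\begin{theorem}\label{thm:2}
Let $t_0\ge t_1\ge\dots\ge0$ and $1\le M<N$. There is a network with $N$ terms, all $a_i=1$, and $d_r\le t_r$ for all $r$, such that every choice of $M$ pruned terms and every $c\in\R$ satisfy
\[
\|\Phi-c\,\Phi_M\|\ge\frac18\,\frac NK\Big(\sum_{r=0}^{m-1}t_r^2\Big)^{1/2}.
\]
Without renormalization, the same network has $\|\Phi-\Phi_M\|\ge Mt_0$.
\end{theorem}

This is also proved in the appendix.

The proof in \cite{openai} finds signs for a prescribed order and then converts them to an ordering. We build the ordering directly and do not use that result. The terms are placed in bins around a circle, and the bins are repeatedly split at random. Most of the error of a split is cancelled by biasing the next split. The remainder is the residual of a projection onto a zonotope, so it is nearly orthogonal to all later errors, and squared errors add. A determinant argument bounds their total by $C\sum_r d_r^2$.

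Several ingredients are borrowed. Feeding errors back into later choices is central to the self-balancing walk \cite{als} and to \cite{openai}. The splitting pattern is a form of corner cutting \cite{chaikin}. The determinant argument is the elliptical potential argument from linear bandits \cite{aps}, and one step uses the be-the-leader inequality \cite{kv}. Sampling a zonotope by symmetrization and contraction follows Talagrand \cite{tal}.

\section{Results for Specific Features}

The results here are consequences of Theorem \ref{thm:1}. We ran no experiments.

\paragraph{Finite dimension.} If the terms lie in the unit ball of $\R^D$, then $d_r\le1$, and $d_r=0$ for $r\ge D$. The error is at most $C\frac NK\sqrt{\min(m,D)}$. For $\Phi=0$ this says that all partial sums have norm $O(\sqrt D)$, which is the ordering theorem of \cite[Theorem 1.2]{openai}. We make no claim about the signing theorem of that paper.

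\paragraph{Ellipsoids.} If the terms lie in an ellipsoid with semi-axes $s_1\ge s_2\ge\cdots$, then $d_r\le s_{r+1}$. In particular, every finite zero-sum family in the ellipsoid can be ordered with all partial sums of norm at most
\[
C\Big(\sum_j s_j^2\Big)^{1/2}.
\]
The Gaussian measure bound of \cite{ban12} has an additional term $s_1\sqrt{\log N}$, and the bound of \cite{openai} is $Cs_1\sqrt D$. For $s_j=1/j$ both are unbounded as $N$ and $D$ grow, while ours is constant.

\paragraph{ReLU networks.} Let $x$ be uniform in the unit ball of $\R^D$ and put $\tilde x=(x,1)$. Let $\phi_i(x)=\max(\ip{w_i}{\tilde x},0)$ with $\|w_i\|=1$, and let $|a_i|\le\beta$. The widths have a standard estimate. Take an $\varepsilon$-net of the unit sphere of $\R^{D+1}$ with $O_D(\varepsilon^{-D})$ points. The functions $\mathbf 1[\ip w{\tilde x}>0]\ip{w'}{\tilde x}$, with $w$ in the net and $w'$ arbitrary, span a space of dimension $O_D(\varepsilon^{-D})$. Choose $w$ within $\varepsilon$ of $w_i$ and $w'=w_i$. This function differs from $\phi_i$ by at most $\sqrt2\varepsilon$, and only where $|\ip{w_i}{\tilde x}|\le\sqrt2\varepsilon$, a set of probability $O_D(\varepsilon)$. Hence $d_r=O_D(\beta(r+1)^{-3/(2D)})$, and one ranking gives, for all $K$,
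\[
\frac{\|\Phi-\widehat\Phi_M\|}{\beta N}\le C_D
\begin{cases}
K^{-1}, & D\le2,\\
K^{-1}\sqrt{\log 2K}, & D=3,\\
K^{-\frac12-\frac3{2D}}, & D\ge4.
\end{cases}
\]
For $D\ge4$ this is the exponent that Siegel and Xu \cite{sx} proved optimal for approximation by $K$ freely chosen neurons with $\ell_1$-bounded coefficients.

\section{Conclusion}

A single ranking and the factor $N/K$ achieve the optimal worst-case pruning error at every sparsity level, for every decay profile of the widths. The same bound extends the Euclidean Steinitz theorem from balls to arbitrary sets in Hilbert space. The result is an existence theorem with a very large constant, and it does not apply to ranking by magnitude. We leave open whether a fast algorithm can find an equally good ranking.

\appendix
\section{Appendix}

Most of the work goes into the following statement. The two theorems are proved in Section \ref{sec:final}.

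\begin{proposition}\label{prop}
Let $v_1,\dots,v_n$ be vectors in a real Hilbert space with sum zero. Put $\tau_r=\inf_L\max_i\dist(v_i,L)$, over linear subspaces $L$ of dimension at most $r$, and $W=\sum_{r\ge0}\tau_r^2$. Then the vectors can be ordered so that every partial sum has norm at most $C\sqrt W$.
\end{proposition}

We work in the span of the vectors and assume $W>0$. For $A\subseteq[n]$ define
\[
\Sigma_A=\sum_{i\in A}v_iv_i^{\top},\qquad
Z_A=\Big\{\sum_{i\in A}x_iv_i:|x_i|\le1\Big\},\qquad
h_A(\theta)=\sum_{i\in A}|\ip{v_i}\theta| .
\]
The seminorm $h_A$ is the support function of the zonotope $Z_A$. Inequalities between seminorms are meant pointwise. Fix
\[
b=10^7,\qquad \gamma=b^{-2},\qquad \epsilon=b^{-5}.
\]
We use two standard facts \cite{blm} about an $L$-Lipschitz function $f$ of a standard Gaussian vector with $\E f=0$. They are the concentration inequality $\Pr(|f|>t)\le2e^{-t^2/(2L^2)}$ and the Poincar\'e inequality $\E f^2\le\E\|\nabla f\|^2$.

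\subsection{Three lemmas}

Fix $0<\eta<1$. Call $F\subseteq[n]$ \emph{$\lambda$-flat} if $v_i^\top(\lambda I+\Sigma_F)^{-1}v_i\le\eta$ for all $i\in F$. Flatness is preserved by taking unions and by increasing $\lambda$. For $i\in A$, let $\lambda_i^\eta(A)$ be the least $\lambda\ge W/n$ for which $i$ belongs to a $\lambda$-flat subset of $A$. A \emph{chain} is a finite sequence $A_0\supseteq A_1\supseteq\cdots$ of subsets of $[n]$ that ends with the empty set.

\begin{lemma}\label{lem:flat}
(a) Every chain satisfies $\sum_k\sum_{i\in A_k\setminus A_{k+1}}\lambda_i^\eta(A_k)\le C\eta^{-4}W$.

(b) For every $A$ there are $B\in\R^{A\times A}$ and vectors $r_i$ such that, for all $i,j\in A$,
\[
v_i=r_i+\sum_{l\in A}B_{il}v_l,\quad \|r_i\|^2\le\lambda_i^\eta(A),\quad |B_{ij}|\le\eta,\quad \sum_{l\in A}B_{lj}^2\le2\eta,\quad \|B\|_{\rm op}\le2 .
\]
\end{lemma}

\begin{proof}
(a) The sum has one term for each $i\in A_0$. Sort the terms as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$. Suppose $W/n\le\lambda<\lambda_{(g)}$, and let $X$ consist of the indices of the first $g$ terms. No nonempty $F\subseteq X$ is $\lambda$-flat. Otherwise, take the largest $k$ with $F\subseteq A_k$ and some $i\in F\setminus A_{k+1}$. The term of $i$ is then $\lambda_i^\eta(A_k)\le\lambda$, a contradiction.

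We can therefore empty $X$ by repeatedly removing an index that violates flatness. Removing $i$ from $F$ multiplies $\det(\lambda I+\Sigma_F)$ by $1-v_i^\top(\lambda I+\Sigma_F)^{-1}v_i\le e^{-\eta}$. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $\Sigma_X$, padded with zeros, this gives
\[
\eta g\le\sum_{j\le g}\log(1+\mu_j/\lambda)\le4\sum_{j\le g}(\mu_j/\lambda)^{1/4}.
\]
We have $\sum_{j>r}\mu_j=\min_{\dim L\le r}\sum_{i\in X}\dist(v_i,L)^2\le g\tau_r^2$. Hence $\mu_j\le2gt_j/j$, where $t_j=\tau_{\lfloor j/2\rfloor}^2$. By H\"older's inequality,
\[
\frac{\eta^4\lambda}{512}\le\Big(\frac1g\sum_{j\le g}\Big(\frac gj\Big)^{1/2}\Big(\frac{jt_j}g\Big)^{1/4}\Big)^4
\le\Big(\frac1g\sum_{j\le g}\Big(\frac gj\Big)^{2/3}\Big)^3\frac1{g^2}\sum_{j\le g}jt_j
\le\frac{27}{g^2}\sum_{j\le g}jt_j .
\]
So $\lambda_{(g)}\le W/n+C\eta^{-4}g^{-2}\sum_{j\le g}jt_j$ for every $g$. Sum over $g$, using $\sum_{g\ge j}g^{-2}\le2/j$ and $\sum_jt_j\le2W$.

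(b) Let $\ell_1<\dots<\ell_p$ be the distinct values of $\lambda_i^\eta(A)$. Let $G_a$ be the set of indices with value $\ell_a$, and put $F_a=G_1\cup\dots\cup G_a$. The set $F_a$ is the union of all $\ell_a$-flat subsets of $A$, so it is $\ell_a$-flat. Put $H_a=\ell_aI+\Sigma_{F_a}$. For $i\in G_a$ define
\[
r_i=\ell_aH_a^{-1}v_i,\qquad B_{ij}=\mathbf 1[j\in F_a]\,v_i^\top H_a^{-1}v_j .
\]
The decomposition is the identity $v_i=H_aH_a^{-1}v_i$. Also $\|r_i\|^2\le\ell_av_i^\top H_a^{-1}v_i\le\ell_a$, and $|B_{ij}|\le\eta$ by flatness and Cauchy--Schwarz.

For $j\in G_c$ we have $\sum_iB_{ij}^2=\sum_{a\ge c}v_j^\top H_a^{-1}\Sigma_{G_a}H_a^{-1}v_j$. The term $a=c$ is at most $\eta$. For $a>c$,
\[
H_a^{-1}\Sigma_{G_a}H_a^{-1}\preceq H_a^{-1}(H_a-H_{a-1})H_a^{-1}\preceq H_{a-1}^{-1}-H_a^{-1},
\]
where the gap in the last inequality is $(H_{a-1}^{-1}-H_a^{-1})H_{a-1}(H_{a-1}^{-1}-H_a^{-1})\succeq0$. These terms telescope to at most $v_j^\top H_c^{-1}v_j\le\eta$.

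Finally, fix $x\in\R^A$ and put $L_a(\theta)=\ell_a\|\theta\|^2+\sum_{j\in F_a}(x_j-\ip{v_j}\theta)^2$, with $L_0=0$. The minimizer of $L_a$ is $\theta_a=H_a^{-1}\sum_{j\in F_a}x_jv_j$, and $(Bx)_i=\ip{v_i}{\theta_a}$ for $i\in G_a$. Thus $\min L_a\ge\min L_{a-1}+\sum_{i\in G_a}(x_i-(Bx)_i)^2$. Summing gives $\|x-Bx\|^2\le L_p(0)=\|x\|^2$.
\end{proof}

The next lemma assigns costs to indices. The costs control sampling errors up to a small multiple of the zonotope, and they have bounded total along any chain.

\begin{lemma}\label{lem:cost}
There are numbers $c_i(A)\ge0$, for $i\in A\subseteq[n]$, with the following properties. Write $\sigma(A)^2=\sum_{i\in A}c_i(A)$.

(a) Every chain satisfies $\sum_k\sum_{i\in A_k\setminus A_{k+1}}c_i(A_k)\le CW$.

(b) For $i\in A$ we have $h_{\{i\}}\le\epsilon h_A+\sqrt{c_i(A)}\,\|\cdot\|$.

(c) If $(\chi_i)_{i\in A}$ are independent $\{0,1\}$-valued variables and $\varphi:\R\to\R$ is $1$-Lipschitz, then
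\[
\E\sup_{\|\theta\|\le1}\Big[\sum_{i\in A}(\chi_i-\E\chi_i)\,\varphi(\ip{v_i}\theta)-2\epsilon h_A(\theta)\Big]\le2\sigma(A).
\]
\end{lemma}

\begin{proof}
For $q\ge0$ put $\epsilon_q=2^{-q-1}\epsilon$ and $\eta_q=32^{-q-1}\epsilon^2$. Define
\[
c_i(A)=6\sum_{q\ge0}8^qe^{-2^q}\lambda_i^{\eta_q}(A).
\]
Since $\sum_q8^qe^{-2^q}\eta_q^{-4}<\infty$, Lemma \ref{lem:flat}(a) gives finiteness and (a). Let $B^q$ and $r_i^q$ come from Lemma \ref{lem:flat}(b) with $\eta=\eta_q$. The case $q=0$ gives (b), because $\eta_0\le\epsilon$ and $c_i(A)\ge\lambda_i^{\eta_0}(A)$.

For (c), let $g$ be a standard Gaussian vector in $\R^A$. We first show that
\begin{equation}\label{eq:gauss}
\E\dist\Big(\sum_{i\in A}g_iv_i,\ \epsilon Z_A\Big)\le\sigma(A).
\end{equation}
Define $X^0=g$, $Y^q=(B^q)^\top X^q$ and $X_j^{q+1}=\operatorname{sign}(Y_j^q)\,(|Y_j^q|-\epsilon_q)_+$. With $R^q=\sum_iX_i^qr_i^q$ we have
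\begin{equation}\label{eq:iter}
\sum_iX_i^qv_i\in R^q+\epsilon_qZ_A+\sum_iX_i^{q+1}v_i .
\end{equation}
As a function of $g$, the vector $X^q$ is odd and $2^q$-Lipschitz. Hence $Y_j^q$ is odd and $2^q\sqrt{2\eta_q}$-Lipschitz, and concentration gives $\Pr(|Y_j^q|>\epsilon_q)\le2e^{-2^{q+1}}$. So $\Pr(X_i^q\ne0)\le3e^{-2^q}$ for all $q\ge0$.

The Jacobian of $X^q$ has operator norm at most $2^q$, and its $i$th row vanishes almost everywhere on $\{X_i^q=0\}$. The Jacobian of $R^q$ therefore has squared Hilbert--Schmidt norm at most $4^q\sum_i\mathbf 1[X_i^q\ne0]\|r_i^q\|^2$. Since $R^q$ is odd, the Poincar\'e inequality applied to its coordinates gives
\[
\E\|R^q\|^2\le3\cdot4^qe^{-2^q}\sum_{i\in A}\lambda_i^{\eta_q}(A).
\]
The same argument shows that $\E\|\sum_iX_i^qv_i\|^2\to0$. Iterating \eqref{eq:iter} and using $\sum_q\epsilon_q=\epsilon$, we bound the left side of \eqref{eq:gauss} by
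$\sum_q\E\|R^q\|\le(2\sum_q2^q\E\|R^q\|^2)^{1/2}\le\sigma(A)$.

Now let $(\chi_i')$ be an independent copy of $(\chi_i)$, and let $\omega_i$ be independent uniform signs. By Jensen's inequality, the expectation in (c) does not decrease when $\chi_i-\E\chi_i$ is replaced by $\chi_i-\chi_i'$, which has the law of $\omega_i|\chi_i-\chi_i'|$. For bounded functions $G,f$, a $1$-Lipschitz $\psi$ and a uniform sign $\omega$,
\[
\E\sup_\theta[G+\omega\psi(f)]\le\tfrac12\sup_{\theta,\theta'}\big[G(\theta)+G(\theta')+|f(\theta)-f(\theta')|\big]=\E\sup_\theta[G+\omega f].
\]
Apply this to each $i$ in turn, with $\psi=|\chi_i-\chi_i'|\varphi$. The expectation in (c) is thus at most $\E\sup_{\|\theta\|\le1}[\sum_i\omega_i\ip{v_i}\theta-2\epsilon h_A(\theta)]$. Take $\omega_i=\operatorname{sign}g_i=\sqrt{\pi/2}\,\E[g_i\mid\operatorname{sign}g_i]$. Jensen's inequality bounds the last expectation by
\[
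\sqrt{\pi/2}\;\E\sup_{\|\theta\|\le1}\Big[\sum_ig_i\ip{v_i}\theta-\epsilon h_A(\theta)\Big].
\]
This supremum is the distance in \eqref{eq:gauss}.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $a\ge0$, and suppose $\ip x\theta\le\frac\gamma4h_U(\theta)+a\|\theta\|$ for all $\theta$. Then there is $\xi$ with $x-\xi\in\frac\gamma2Z_U$, $\|\xi\|\le a$ and $h_U(\xi)\le a^2/\gamma$.
\end{lemma}

\begin{proof}
Let $x-\xi$ be the point of $\frac\gamma2Z_U$ nearest to $x$. This point maximizes $\ip\cdot\xi$ on $\frac\gamma2Z_U$, so $\ip x\xi=\|\xi\|^2+\frac\gamma2h_U(\xi)$. Taking $\theta=\xi$ gives $0\le\frac\gamma4h_U(\xi)\le a\|\xi\|-\|\xi\|^2\le a^2/4$.
\end{proof}

\subsection{Construction of the ordering}

\begin{proof}[Proof of Proposition \ref{prop}]
\textbf{Step 1: the state.}
At level $k$ the \emph{sites} are the elements of the cycle $\mathbb Z/b^k\mathbb Z$. A site $s$ holds a \emph{bin} $T_s\subseteq[n]$ and at most one \emph{pinned} index. The bins and the pinned indices partition $[n]$. Let $u_s$ be the vector of the pinned index, or $0$ if there is none. Between consecutive sites we keep \emph{cut values} $S_{s+1/2}$ that satisfy
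\begin{equation}\label{eq:cut}
S_{s+1/2}-S_{s-1/2}=u_s+\sum_{i\in T_s}v_i .
\end{equation}
The \emph{ends} of $s$ are $E_s^\pm=S_{s\pm1/2}\mp u_s/2$, so $E_s^+-E_s^-=\sum_{i\in T_s}v_i$. We also keep vectors $y_s^\pm,z_s^\pm$ with
\begin{equation}\label{eq:inv}
E_s^\pm-y_s^\pm-z_s^\pm\in\gamma Z_{T_s}.
\end{equation}
The $y$'s collect uncorrected errors from splitting bins, and the $z$'s collect those from pinned indices. At level $0$ the only bin is $[n]$, nothing is pinned, and $S,y,z$ are zero. Then \eqref{eq:cut} holds because $\sum_iv_i=0$.

The \emph{window} of $s$ is $A_s=T_{s-2}\cup\dots\cup T_{s+2}$. We attach three numbers to $s$.
\begin{itemize}
\item $\sigma_s=\sigma(A_s)$.
\item $\pi_s=c_i(A_s\cup\{i\})^{1/2}$ if $i$ is pinned at $s$, and $\pi_s=0$ if nothing is.
\item $\rho_s$ is the least nonnegative number with $h_{T_{t'}}\le2h_{T_t}+\rho_s\|\cdot\|$ for all ordered pairs of adjacent sites $t,t'$ among $s-2,\dots,s+2$.
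\end{itemize}
At level $0$ we have $\rho_s=0$. Adding the bounds for the five bins gives
\begin{equation}\label{eq:window}
h_{A_s}\le13h_{T_s}+8\rho_s\|\cdot\|.
\end{equation}
The five \emph{weights} of $s$ are the functions on $A_s$ that send $i$ to $c_i(A_s)$, $|\ip{v_i}{y_s^\pm}|$ and $|\ip{v_i}{z_s^\pm}|$. For a weight $w$ write $w(X)=\sum_{i\in X}w(i)$.

\medskip\noindent\textbf{Step 2: splitting a bin.}
Fix $s$. We give each $i\in T_s$ a label $J_i\in\{-b/2,\dots,b/2\}$. Put $p_j=1/b$ for $|j|<b/2$, $p_{\pm b/2}=1/(2b)$, and $f_j=\sum_{l\le j}p_l$. Write the left side of \eqref{eq:inv} as $\sum_{i\in T_s}\kappa_i^\pm v_i$ with $|\kappa_i^\pm|\le\gamma$. For $-b/2\le j<b/2$ put
\[
f_{ij}=f_j-(1-f_j)\kappa_i^--f_j\kappa_i^+ .
\]
Then
\begin{equation}\label{eq:mean}
E_s^-+\sum_{i\in T_s}f_{ij}v_i=(1-f_j)(y_s^-+z_s^-)+f_j(y_s^++z_s^+).
\end{equation}
For fixed $i$, the $f_{ij}$ form the distribution function of a law on the labels whose mass at each $j$ is within $\gamma$ of $p_j$. In particular all masses are positive and at most $2/b$.

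Consider the at most $25$ weights of the sites within distance $2$ of $s$. Let $P$ consist of all $i\in T_s$ with $w(i)>\frac{100}bw(T_s)$ for one of these weights, together with one arbitrary element of $T_s$ if $T_s\ne\emptyset$. Then $|P|\le b/4+1$. Give the elements of $P$ distinct labels in $\{1,\dots,b/2-1\}$. Label the other elements independently with $\Pr(J_i\le j)=f_{ij}$. Define the \emph{parts} $U_j=\{i\in T_s\setminus P:J_i=j\}$.

We claim that some outcome has the following three properties, where $\nu_s=8b\epsilon\rho_s+C\sigma_s$:
\begin{align}
w(U_j)&\le w(T_s)/20&&\text{for all $j$ and all the weights above},\label{eq:i}\\
|h_{U_j}-p_jh_{T_s}|&\le2b^{-2}h_{T_s}+\nu_s\|\cdot\|&&\text{for all }j,\label{eq:ii}\\
\ip x\cdot&\le13b\epsilon\,h_{T_s}+\nu_s\|\cdot\|&&\text{for all }j<b/2\text{ and }x\in x_j+Z_P.\label{eq:iii}
\end{align}
Here $x_j=\sum_{i\in T_s\setminus P}(\mathbf 1[J_i\le j]-f_{ij})v_i$.

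For each weight,
\[
\E\sum_jw(U_j)^2\le\sum_{i\in T_s\setminus P}w(i)^2+\frac2bw(T_s)^2\le\frac{102}bw(T_s)^2 .
\]
By Markov's inequality, \eqref{eq:i} fails with probability at most $25\cdot400\cdot102/b<1/3$.

Next apply Lemma \ref{lem:cost}(c) with $A=A_s$ and $\chi_i=0$ outside $T_s\setminus P$. Use $\chi_i=\mathbf 1[J_i=j]$ with $\varphi(t)=\pm|t|$, and $\chi_i=\mathbf 1[J_i\le j]$ with $\varphi(t)=t$. This gives at most $3(b+1)$ nonnegative suprema, each of mean at most $2\sigma_s$. With probability at least $2/3$, all are at most $18(b+1)\sigma_s$. Fix an outcome where this and \eqref{eq:i} both hold. By homogeneity, $|h_{U_j}-\E h_{U_j}|$ and $\ip{x_j}\cdot$ are at most $2\epsilon h_{A_s}+C\sigma_s\|\cdot\|$. Lemma \ref{lem:cost}(b) gives $h_P\le\frac b2(\epsilon h_{A_s}+\sigma_s\|\cdot\|)$, and $|\E h_{U_j}-p_jh_{T_s}|\le\gamma h_{T_s}+h_P$. Together with \eqref{eq:window}, these prove \eqref{eq:ii} and \eqref{eq:iii}.

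Since $p_j-2b^{-2}\ge1/(4b)$, every part $U$ satisfies
\begin{equation}\label{eq:part}
h_{T_s}\le4b\,h_U+4b\nu_s\|\cdot\|,\qquad h_{A_s}\le52b\,h_U+C(\rho_s+\sigma_s)\|\cdot\|.
\end{equation}

\medskip\noindent\textbf{Step 3: the next level.}
Split every bin as in Step 2. Primes denote objects at level $k+1$. An index $i\in T_s$ moves to the site $bs+J_i$. It is pinned there if $i\in P$, and it joins the bin otherwise. An index already pinned at $s$ becomes pinned at $bs$. No site receives two pinned indices.

Call $s$ a \emph{parent} of $bs+j$ for $|j|\le b/2$. The site $bs+b/2$ has the parents $s$ and $s+1$, receives one part from each, and has no pinned index. (At level $0$ these two parents coincide.) Every other site receives a single part.

For $-b/2\le j<b/2$ define
\[
S'_{bs+j+1/2}=E_s^-+\sum_{i\in T_s:\,J_i\le j}v_i+
\begin{cases}-u_s/2,&j<0,\\ +u_s/2,&j\ge0.\end{cases}
\]
This is $S_{s-1/2}$ plus all the vectors that $s$ sends to the sites $bs-b/2,\dots,bs+j$. Hence \eqref{eq:cut} holds at the new level.

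Consider an end $E'$ of a new site $s'$. It uses one cut value $S'_{bs+j+1/2}$, where $s'$ is $bs+j$ or $bs+j+1$. Let $U$ be the part $U_j$ or $U_{j+1}$ of $T_s$, respectively, so that $U\subseteq T'_{s'}$. Put $\bar y=(1-f_j)y_s^-+f_jy_s^+$, and define $\bar z$ in the same way. By \eqref{eq:mean},
\[
E'=\bar y+\bar z+x+\tilde u,\qquad x\in x_j+Z_P\subseteq Z_{T_s},\qquad
\tilde u=\begin{cases}0,&s'=bs,\\ \pm u_s/2,&s'\ne bs.\end{cases}
\]
Indeed, the coefficient of $i\in P$ in $x$ is $\frac12-f_{ij}$ if $i$ is pinned at $s'$, and $\mathbf 1[J_i\le j]-f_{ij}$ otherwise. If $s'=bs$, the term $\pm u_s/2$ in the cut value cancels against the one in the definition of an end.

By \eqref{eq:iii}, \eqref{eq:part} and $52b^2\epsilon\le\gamma/4$, Lemma \ref{lem:proj} applies to $x$ and $U$ with $a=C(\rho_s+\sigma_s)$. Call its output $\xi$. If $i$ is pinned at $s$, Lemma \ref{lem:cost}(b) for $A_s\cup\{i\}$ gives $\frac12|\ip{u_s}\cdot|\le\epsilon h_{A_s}+\pi_s\|\cdot\|$. So, by \eqref{eq:part}, Lemma \ref{lem:proj} also applies to $\tilde u$ and $U$ with $a=C(\rho_s+\sigma_s+\pi_s)$. Call this output $\zeta$, taking $\zeta=0$ if $\tilde u=0$. Attach to $E'$ the vectors
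\[
y'=\bar y+\xi,\qquad z'=\bar z+\zeta .
\]
Then $E'-y'-z'\in\gamma Z_U$, so \eqref{eq:inv} holds at the new level. Lemma \ref{lem:proj} and \eqref{eq:part} also give
\begin{align}
\xi&\in2Z_{T_s},&\|\xi\|^2+h_{A_s}(\xi)&\le C(\rho_s^2+\sigma_s^2),\label{eq:xi}\\
\zeta&\in\tilde u+Z_{T_s},&\|\zeta\|^2+h_{A_s}(\zeta)&\le C(\rho_s^2+\sigma_s^2+\pi_s^2).\label{eq:zeta}
\end{align}

Each nonempty bin has one of its indices pinned when it is split. Hence all bins are empty at level $n$, where we stop. We record two facts.
\begin{itemize}
\item[(F1)] If $s$ is a parent of $s'$, then all parents of sites within distance $3$ of $s'$ are within distance $1$ of $s$. In particular $A'_{s'}\subseteq A_s$.
\item[(F2)] If a new window $A'$ is contained in $A_t$, then $w(A')\le\frac12w(A_t)$ for every weight $w$ of $t$.
\end{itemize}
The first holds because $b>3$. The second follows from \eqref{eq:i}, since $A'$ meets each old bin in at most six parts.

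\medskip\noindent\textbf{Step 4: costs along a path.}
A \emph{path} is a sequence of sites $s_0,\dots,s_n$, one at each level, in which $s_k$ is a parent of $s_{k+1}$. We claim that every path satisfies
\begin{equation}\label{eq:path}
\sum_{k<n}\Big(\sigma_{s_k}^2+\rho_{s_k}^2+\mathbf 1[s_{k+1}\ne bs_k]\,\pi_{s_k}^2\Big)\le CW .
\end{equation}
Let $\bar\sigma_k$ and $\bar\rho_k$ be the maxima of $\sigma_t$ and $\rho_t$ over the sites $t$ within distance $1$ of $s_k$.

\emph{The $\sigma$ terms.} Let $A^k$ be the window of a site attaining $\bar\sigma_k$. By (F1),
$A^{k+1}\subseteq T_{s_k-1}\cup T_{s_k}\cup T_{s_k+1}\subseteq A^k$,
and $A^n=\emptyset$. By (F2) and Lemma \ref{lem:cost}(a),
\[
\sum_{k<n}\bar\sigma_k^2\le2\sum_{k<n}\ \sum_{i\in A^k\setminus A^{k+1}}c_i(A^k)\le CW .
\]

\emph{The $\rho$ terms.} Let $t$ be a new site within distance $3$ of $s_{k+1}$. Put $\bar h_t=h_{T_s}/b$ if $t$ receives a single part from $s$, and $\bar h_t=(h_{T_s}+h_{T_{s+1}})/(2b)$ if $t=bs+b/2$. With $\nu=8b\epsilon\bar\rho_k+C\bar\sigma_k$, (F1) and \eqref{eq:ii} give
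\[
|h_{T'_t}-\bar h_t|\le\tfrac4b\bar h_t+2\nu\|\cdot\|.
\]
If nonnegative numbers satisfy $h\le2\tilde h+\rho$ and $\tilde h\le2h+\rho$, then
\[
\frac{h+\tilde h}2\le\frac32h+\frac\rho2,\qquad h\le\frac43\cdot\frac{h+\tilde h}2+\frac\rho3 .
\]
So adjacent new sites $t,t'$ in this range satisfy $\bar h_{t'}\le\frac32\bar h_t+\frac{\bar\rho_k}{2b}\|\cdot\|$. Combining these bounds gives $h_{T'_{t'}}\le2h_{T'_t}+(6\nu+\bar\rho_k/b)\|\cdot\|$. Hence $\bar\rho_{k+1}\le\frac12\bar\rho_k+C\bar\sigma_k$. Since $\bar\rho_0=0$, it follows that $\sum_{k<n}\bar\rho_k^2\le C\sum_{k<n}\bar\sigma_k^2\le CW$.

\emph{The $\pi$ terms.} Let $k_1<k_2<\cdots$ be the levels $k$ at which $s_{k+1}\ne bs_k$ and $s_k$ has a pinned index. Call these indices $i_1,i_2,\dots$. Fix $l$ such that $k_{l+1}$ exists, and let $k$ be the last level before $k_{l+1}$ with $s_{k+1}\ne bs_k$. Then $k\ge k_l$. A site $bs$ receives only the old pinned index of $s$, so $i_{l+1}$ was already pinned at $s_{k+1}$. That site is not a multiple of $b$, so $i_{l+1}$ was newly pinned there. Thus $i_{l+1}\in T_{s_k}\subseteq A_{s_{k_l}}$, and
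\[
A_{s_{k_{l+1}}}\cup\{i_{l+1}\}\subseteq A_{s_{k_l}},\qquad i_l\notin A_{s_{k_l}} .
\]
The sets $A_{s_{k_l}}\cup\{i_l\}$, followed by $\emptyset$, form a chain in which $i_l$ leaves at step $l$. Lemma \ref{lem:cost}(a) gives $\sum_l\pi_{s_{k_l}}^2\le CW$. This proves \eqref{eq:path}.

\medskip\noindent\textbf{Step 5: squared errors add.}
Define
\[
\Psi_s=\max_\pm\big(\|y_s^\pm\|^2+8h_{A_s}(y_s^\pm)\big),\qquad
\Theta_s=\max_\pm\big(\|z_s^\pm\|^2+8h_{A_s}(z_s^\pm)+|\ip{z_s^\pm}{u_s}|\big).
\]
Take an end of a new site $s'$, with the notation of Step 3. Write $A'=A'_{s'}$ and $u'=u'_{s'}$. By \eqref{eq:xi} and $A'\subseteq A_s$,
\[
\|y'\|^2+8h_{A'}(y')\le\big[\|\bar y\|^2+4h_{A_s}(\bar y)+8h_{A'}(\bar y)\big]+\|\xi\|^2+8h_{A_s}(\xi).
\]
The bracket is a convex function of $\bar y$. By (F2) it is at most $\Psi_s$ at both $y_s^-$ and $y_s^+$, hence also at $\bar y$. Choosing the end that attains $\Psi'_{s'}$, we find a parent $s$ with
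\begin{equation}\label{eq:Psi}
\Psi'_{s'}\le\Psi_s+C(\rho_s^2+\sigma_s^2).
\end{equation}

Now put $Q=\|z'\|^2+8h_{A'}(z')+|\ip{z'}{u'}|$. If $s'=bs$, then $z'=\bar z$ and $u'=u_s$, so $Q\le\Theta_s$ by convexity. Otherwise $u'\in Z_{T_s}$, and \eqref{eq:zeta} gives
\[
Q\le\big[\|\bar z\|^2+|\ip{\bar z}{u_s}|+3h_{A_s}(\bar z)+8h_{A'}(\bar z)\big]+\|\zeta\|^2+9h_{A_s}(\zeta).
\]
This bracket is at most $\Theta_s$, again by convexity and (F2). So $s'$ has a parent $s$ with
\begin{equation}\label{eq:Theta}
\Theta'_{s'}\le\Theta_s+C\,\mathbf 1[s'\ne bs]\,(\rho_s^2+\sigma_s^2+\pi_s^2).
\end{equation}

Start from any site $s$ at level $n$ and follow \eqref{eq:Psi} back to level $0$, where both potentials vanish. Do the same with \eqref{eq:Theta}, possibly along a different path. By \eqref{eq:path}, $\Psi_s+\Theta_s\le CW$. The bins at level $n$ are empty, so \eqref{eq:inv} gives $S_{s+1/2}=y_s^++z_s^++u_s/2$. Since $\|u_s\|\le\tau_0\le\sqrt W$, every cut value at level $n$ has norm at most $C\sqrt W$.

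All indices are now pinned at distinct sites. List them in the order of their sites $0,1,\dots,b^n-1$. By \eqref{eq:cut}, each partial sum is a difference of two cut values.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Put $v_i=a_i\phi_i-\Phi/N$ and $G(k)=(\sum_{r<k}d_r^2)^{1/2}$. For an ordered list of these vectors, let $S_k$ be the sum of the first $k$. For the full list, $\widehat\Phi_M-\Phi=\frac NKS_K$, so we need $\|S_K\|\le CG(m)$. Since the widths are nonincreasing, so is $G(k)/\sqrt k$.

Let $X\subseteq[N]$ have $n$ elements. Subtract from the vectors $v_i$, $i\in X$, their mean. The resulting family has $\tau_r\le2d_r$ for all $r$, and $\tau_r=0$ for $r\ge n$. By Proposition \ref{prop}, $X$ has an ordering with
\begin{equation}\label{eq:X}
\big\|S_k-\tfrac knS_n\big\|\le CG(n)\qquad(1\le k\le n).
\end{equation}

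We now replace $G(n)$ by $G(k)$. Put $n_0=n$ and $n_{j+1}=\lceil n_j/2\rceil$, stopping at $1$. For $j=0,1,\dots$ in turn, reorder the first $n_j$ elements using \eqref{eq:X}. The steps after step $j$ do not change $S_k$ for $k\ge n_{j+1}$. So the final order has $\|S_k/k-S_{n_j}/n_j\|\le CG(n_j)/n_j$ whenever $n_{j+1}\le k\le n_j$. For such $k$, telescoping and $n_l\ge\frac32n_{l+1}$ give
\begin{equation}\label{eq:local}
\big\|S_k-\tfrac knS_n\big\|\le Ck\sum_{l\le j}\frac{G(n_l)}{n_l}\le CG(k)\sum_{l\le j}\sqrt{\frac k{n_l}}\le CG(k).
\end{equation}

Order $[N]$ using \eqref{eq:X} and cut it after position $\lfloor N/2\rfloor$. Each half has at least $N/3$ elements and a sum of norm at most $CG(N)$. Reorder each half so that \eqref{eq:local} holds. The first $k$ vectors of either half then have a sum of norm at most $CG(k)+C\frac kNG(N)\le CG(k)$. List the first half in this order, followed by the second half in reverse. If $K\le N/2$, then $\|S_K\|\le CG(K)$. Otherwise $-S_K$ is the sum of the last $M$ vectors, so $\|S_K\|\le CG(M)$.
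\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $e_*,e_0,e_1,\dots$ be orthonormal and put $q=\lceil N/(4m)\rceil$. Since $m\le N/2$, we have $\frac14\le mq/N\le\frac34$. Let $w_1,\dots,w_N$ consist of $q$ copies of $t_re_r$ for each $0\le r<m$, padded with zeros. Take $a_i=1$ and $\phi_i=t_0e_*+w_i$. The affine subspace $t_0e_*+\operatorname{span}(e_0,\dots,e_{r-1})$ shows that $d_r\le t_r$.

Let $X$ be any set of $K$ kept indices. The number $Kq/N$ equals $mq/N$ or $q-mq/N$, so its distance from every integer is at least $\frac14$. Since $X$ contains a whole number of copies of each $t_re_r$,
\[
\Big\|\sum_{i=1}^Nw_i-\frac NK\sum_{i\in X}w_i\Big\|\ge L:=\frac N{4K}\Big(\sum_{r<m}t_r^2\Big)^{1/2}.
\]
The component of $\Phi-c\Phi_M$ along $e_*$ has norm $x=|N-cK|\,t_0$. Its orthogonal component has norm at least $L-x$, because $\|\sum_{i\in X}w_i\|\le Kt_0$. Hence $\|\Phi-c\Phi_M\|\ge\max(x,L-x)\ge L/2$. For $c=1$ we have $x=Mt_0$.
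\end{proof}

\end{document}
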